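# Minimax Posterior Contraction for Scalar-on-Image Regression with a Spatially Varying Neural Network Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatially varying single-layer neural network (SV-NN) prior of Wu, Wu and Kang (2025) models a nonlinear image effect through hidden units with soft-thresholded Gaussian process weights. Its posterior is known to be consistent, but no rate is available. In this work, we find the optimal rate and show that priors of this family attain it. Suppose that the true effect mixes hidden units whose intensities have latent smoothness $\rho$ on a $d$-dimensional domain and lie on an unknown set of dimension $r$. For $\rho>d/2$, the minimax Hellinger rate is
$$n^{-(r+2)/(4r+4+2d/\rho)},$$
and for $\rho<d/2$ it is $n^{-\rho/(2\rho+d)}$. The upper bounds hold for every Lipschitz activation and every number of voxels. The lower bound holds for the ReLU activation and independent Gaussian voxels. With rescaled output weights, a fractional posterior attains both rates without logarithmic factors. The ordinary posterior attains the first once the output weights also obey a tail constraint. Neither needs to know $\rho$ or $r$. For the unchanged prior and ordinary posterior, we prove a slower polynomial rate and extend consistency from widths below $\sqrt n$ to all diverging widths $K=o(n)$.

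## 1. Introduction

Scalar-on-image regression relates an outcome to a predictor that often has far more voxels than there are subjects. Inference is possible because the image effects are spatially smooth and confined to a few regions. Kang et al. (2018) encoded both properties in the soft-thresholded Gaussian process (STGP) and proved posterior consistency for a linear effect. Wu et al. (2025) used independent STGPs as the weights of $K$ hidden units. Their main result, Theorem 2, states that the posterior is consistent when $K\to\infty$, $K^2\lesssim n^{1-\nu}$ for some $\nu>0$, and the number of voxels satisfies $p\gtrsim n$. It does not say how accurate the posterior is or how $K$ should be chosen.

For vector inputs, Bayesian neural networks are known to contract at minimax rates up to logarithmic factors (Polson and Ročková, 2018; Kong and Kim, 2025; Castillo and Egels, 2025; Nguyen et al., 2026). For functional inputs, the closest rate result we know is that of Zhu et al. (2026), where the truth depends on a single index of a curve. In the model of Wu et al. (2025), the truth mixes a continuum of indices, and each index is an unknown function.

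Approximation theory addresses part of this problem. A mixture over an $r$-dimensional set of units can be approximated by $K$ units with error of order $K^{-1/2-1/r}$ (Makovoz, 1996; see Mhaskar, 2020, for the uniform norm). If that set were known, the entropy bounds of Ball and Pajor (1990) and Carl (1997) would give the rate $n^{-(r+2)/(4r+4)}$. Here it is unknown. The usual Bayesian argument places every unit within the target accuracy of an ideal unit, which leads to the exponent $(r+2)/\{4r+4+(r+2)d/\rho\}$.

In this paper, we show that for $\rho>d/2$ the term $(r+2)d/\rho$ can be replaced by $2d/\rho$, and by nothing smaller. Most units need to be located only roughly, because geometrically fewer pairs of increasingly accurate units can remove the resulting bias. This applies multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) to prior mass. Our sieve combines chaining with Maurey's sampling method, following Carl et al. (1999), who found a transition at entropy exponent two for convex hulls. It also exploits the decay of the weights, as do Koltchinskii and Panchenko (2005). Hermite expansions were used in lower bounds for ridge combinations by Klusowski and Barron (2017). To our knowledge, the rate for an unknown index set, its optimality and its attainment by a posterior are new.

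Section 2 describes the model and the priors. Section 3 states the results on prior support, contraction, optimality and region selection. Section 4 concludes, and Appendix A contains the proofs.

## 2. Method

We first recall the model of Wu et al. (2025) and then specify the priors that we analyze.

### 2.1 Bayesian scalar-on-image regression

Let $\{\mathcal S_j\}_{j=1}^p$ be any measurable partition of $\mathcal B=[0,1]^d$ into voxels. An irregular brain region is handled by placing it in the cube and setting the image to zero outside it. We identify an image $\mathbf X=(X(\mathcal S_1),\dots,X(\mathcal S_p))^\top$ with a step function. An intensity $\phi\in L^2(\mathcal B)$ and an activation $h$ define the hidden unit
$$\mathcal H_\phi(\mathbf X)=h(\langle\phi,\mathbf X\rangle),\qquad \langle\phi,\mathbf X\rangle=\sum_{j=1}^p\beta(\mathcal S_j)X(\mathcal S_j),\qquad \beta(\mathcal S_j)=\int_{\mathcal S_j}\phi(s)\,ds .$$

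The data $\mathbf D_n$ consist of $n$ independent copies of $(Y,\mathbf X,\mathbf W)$, where $\mathbf W$ holds scalar covariates and $\mathbf X$ has law $Q$. Given the predictors, $Y$ has density
$$\exp\{y\theta-b(\theta)\},\qquad \theta=\mathbf W^\top\boldsymbol\alpha+f(\mathbf X),\tag{1}$$
with respect to a fixed measure. The function $b$ is finite on $\mathbb R$ and $b''>0$. As in the theory of Wu et al. (2025), $\boldsymbol\alpha$ is known.

### 2.2 Prior Specifications

Let $\mathfrak T_\upsilon(x)=\operatorname{sgn}(x)(|x|-\upsilon)_+$ for a fixed $\upsilon>0$. The SV-NN prior is the law of
$$f=K^{-1}\sum_{k=1}^K\zeta_k\mathcal H_{\phi_k},\qquad \zeta_k\sim N(0,\sigma_\zeta^2),\qquad \phi_k=\mathfrak T_\upsilon(\tilde\phi_k),\qquad \tilde\phi_k\sim\mathcal{GP}(0,\kappa),\tag{2}$$
with all $\zeta_k$ and $\tilde\phi_k$ independent. We write $a_k=\zeta_k/K$.

Let $\varphi_1=1,\varphi_2,\dots$ be the real Fourier basis of $L^2(\mathcal B)$, ordered by the size of the frequency. Our default kernel has the Matérn-type spectrum
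$$\kappa_\rho(s,s')=\sum_{l\ge1}l^{-1-2\rho/d}\varphi_l(s)\varphi_l(s').$$

We also allow the output weights to be conditioned on the event
$$|\zeta|_{(k)}\le RK/k,\qquad k=1,\dots,K,\tag{3}$$
where $|\zeta|_{(k)}$ is the $k$th largest absolute value. This constraint is weaker than $K^{-1}\sum_k|\zeta_k|\le R$. The choice $R=\infty$ gives (2) itself.

We denote the prior by $\Pi$. The posterior obtained by raising the likelihood to the power $\gamma\in(0,1]$ is $\Pi_\gamma(\cdot\mid\mathbf D_n)$. It is the ordinary posterior for $\gamma=1$ and a fractional posterior otherwise.

## 3. Theory

This section treats the prior mass near the truth, the contraction rate, its optimality, and its consequences for region selection.

We write $\|\cdot\|_2$ and $\|\cdot\|_Q$ for the norms of $L^2(\mathcal B)$ and $L^2(Q)$, and $\operatorname{dist}_Q$ for the distance in the latter. Put $|\phi|_Q=\|\langle\phi,\cdot\rangle\|_Q$. The norm $\|g\|_{H^\rho}^2=\sum_l l^{2\rho/d}\langle g,\varphi_l\rangle^2$ is equivalent to the periodic Sobolev norm. Let $p_f$ be the density of one observation, and let $d_H^2(f,g)=\int(\sqrt{p_f}-\sqrt{p_g})^2$. For $\rho>0$ and $0\le r<\infty$, set
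$$\omega=d/\rho,\qquad \varepsilon_n^*=\max\left\{n^{-(r+2)/(4r+4+2\omega)},\ n^{-1/(2+\omega)}\right\}.$$
The first term is the maximum when $\omega\le2$, and the second when $\omega\ge2$. We read $K^{-1/r}$ as zero when $r=0$.

**Condition 1** *The activation $h$ is Lipschitz, $|\mathbf W^\top\boldsymbol\alpha|\le M_1$, and $|\phi|_Q\le M_1\|\phi\|_2$ for all $\phi$. In addition, either (a) $\sup b''<\infty$, or (b) $\int_{\mathcal B}\mathbf X^2\le M_1^2$ almost surely.*

Case (a) covers Gaussian and binary responses with unbounded images. It includes the scaling of Kang et al. (2018), in which the index is $p^{-1/2}$ times a voxel sum and the voxel covariance matrix has bounded eigenvalues. Case (b) covers every family (1).

Wu et al. (2025) assume $\sum_jX(\mathcal S_j)^2\le M_1^2$, which implies (b). For voxels of volume $O(1/p)$, that assumption forces $\langle\phi,\mathbf X\rangle=O(p^{-1/2})$ for fixed $\phi$, whereas Condition 1 lets the signal persist as $p$ grows. They measure error in the Lebesgue $L^1$ norm. Since the volume of a fixed Euclidean ball in $\mathbb R^p$ tends to zero, we use $d_H$ instead. For Gaussian responses, and in case (b), $d_H^2(f,f^*)$ is equivalent to $E\min\{(f-f^*)^2,1\}$; see Appendix A.1.4.

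**Condition 2** *Fix $B\ge1+\upsilon$ and let $\mathcal I_\rho=\{\mathfrak T_\upsilon(g):\|g\|_{H^\rho}\le B\}$. The true function $f^*$ belongs to the class $\mathcal F(\rho,r)$ of functions $\int\mathcal H_\phi\,\tau(d\phi)$ with the following properties. The signed measure $\tau$ has total variation $\|\tau\|\le B$. It is concentrated on a Borel set $T\subset\mathcal I_\rho$ that, for every $0<\eta\le1$, is covered by at most $B\eta^{-r}$ balls of $|\cdot|_Q$-radius $\eta$.*

Smoothness is imposed before thresholding, so an intensity may have kinks at the edges of its active regions. For example, let $\phi$ be Lipschitz, vanish near $\partial\mathcal B$, and have separated positive and negative regions. Then $\phi=\mathfrak T_\upsilon(\phi+\upsilon w)$ for a Lipschitz $w$ with $|w|\le 1$ that equals $\operatorname{sgn}\phi$ on those regions. Hence $\phi\in\mathcal I_1$ for large $B$. We do not need the bound of order $\eta^r$ on the $|\tau|$-mass of $\eta$-balls assumed by Wu et al. (2025).

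**Condition 3** *The prior has $\sigma_\zeta^2=K$ and $9B\le R\le\infty$. If $\gamma=1$, then $R<\infty$.*

This variance gives $a_k\sim N(0,1/K)$ before conditioning, which is the scaling of Neal (1996).

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,\rho,r,B,M_1,h,b,\upsilon$ and on the fixed tuning constants of the statement. They never depend on $n$, $K$, $p$, the partition, $Q$ or $f^*$.

### 3.1 Large Support

We begin with two properties of the STGP. They are versions of standard Gaussian estimates (van der Vaart and van Zanten, 2008).

**Lemma 1** *Let $\kappa=\kappa_\rho$.*

*(a) For $\phi\in\mathcal I_\rho$ and $0<\eta\le1$, we have $\Pr(\|\phi_1-\phi\|_2\le\eta)\ge\exp(-C\eta^{-\omega})$.*

*(b) For integers $K,L\ge1$, there is a set of at most $e^{CKL}$ tuples $(\psi_1,\dots,\psi_K)$, each with $\sum_k\|\psi_k\|_2^2\le CKL$, such that with probability at least $1-e^{-KL}$ one of them satisfies $\sum_k\|\phi_k-\psi_k\|_2^2\le CKL^{-2/\omega}$.*

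*The constants are bounded for $\rho$ in compact subsets of $(0,\infty)$. Part (b) holds for every kernel with eigenvalues $\lambda_l\le Cl^{-1-2/\omega}$.*

The next lemma is the stratified sampling device of Makovoz (1996).

**Lemma 2** *Under Condition 2, let $K\ge8B$. There are $N\le K/2$ independent random elements $\phi_k^0$ of $T$ and numbers $|a_k^0|\le4B/K$ such that $\sum_{k\le N}a_k^0\operatorname{Law}(\phi_k^0)=\tau$. Each $\phi_k^0$ takes values in a set of $|\cdot|_Q$-diameter at most $CK^{-1/r}$.*

Let $\mathcal U(A,\varepsilon)=\{f:\|f-f^*\|_Q\le A\varepsilon\}$. In case (b) of Condition 1, we also require its members to satisfy $|f|\le A$ almost surely. Our first theorem quantifies the large support property.

**Theorem 1** *Suppose Conditions 1–3 hold, $\kappa=\kappa_\rho$ and $K\ge8B$. Let $\delta\in(0,1]$ satisfy $\delta\ge K^{-1/r}$, and put $\varepsilon=\delta/\sqrt K$. Then*
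$$-\log\Pi\{\mathcal U(C,\varepsilon)\}\le C\{\Gamma(K)\delta^{-\omega}+K\log K\},\qquad 
\Gamma(K)=\begin{cases}K,&\omega<2,\\ K\log^3K,&\omega=2,\\ K^{\omega/2},&\omega>2.\end{cases}$$

For $\omega<2$, the network thus reaches accuracy $\delta/\sqrt K$ at the prior cost of locating each unit only to accuracy $\delta$.

### 3.2 Posterior Contraction

The ordinary posterior also requires a sieve with the same gain, together with tests.

**Lemma 3** *Suppose Condition 1 holds, $\kappa=\kappa_\rho$ and $R<\infty$. Let $\Gamma'(K)=K$ if $\omega<2$, and $\Gamma'(K)=K^{\omega/2}\log^{\omega+2}(eK)$ otherwise. For $0<\delta\le1$ and $t\ge\Gamma'(K)(\delta^{-\omega}+\log K)$, there is a set $\mathcal G$ with*
$$\log|\mathcal G|\le Ct,\qquad \Pi\{\operatorname{dist}_Q(f,\mathcal G)>C\delta/\sqrt K\}\le e^{-t}.$$
*The constants are bounded for $\omega$ in compact subsets of $(0,2)$.*

**Lemma 4** *Under Conditions 1 and 2, for every $g$ with $D=d_H(g,f^*)>0$ there is a test $\Psi$ such that $E_{f^*}\Psi\le e^{-cnD^2}$, and $E_f(1-\Psi)\le e^{-cnD^2}$ whenever $\|f-g\|_Q\le cD$.*

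The following lemma adapts the arguments of Ghosal et al. (2000) and Bhattacharya et al. (2019) to our setting.

**Lemma 5** *Suppose Conditions 1 and 2 hold. Let $\Pi$ be any measure of mass at most one, let $n\varepsilon^2\ge1$, and let $A\ge1$. Consider the following properties.*

*(P) $\Pi\{\mathcal U(A,\varepsilon)\}\ge e^{-An\varepsilon^2}$.*

*(S) For every $M\ge A$ there is a set $\mathcal G$ with $\log|\mathcal G|\le AMn\varepsilon^2$ and $\Pi\{\operatorname{dist}_Q(f,\mathcal G)>A\sqrt M\varepsilon\}\le e^{-Mn\varepsilon^2}$.*

*Assume (P), and assume (S) as well if $\gamma=1$. Then, with $C$ depending also on $A$,*
$$E_{f^*}\Pi_\gamma\{d_H(f,f^*)>M\varepsilon\mid\mathbf D_n\}\le C/M\qquad\text{for all }M\ge1.\tag{4}$$

Lemmas 4 and 5 use Condition 2 only through $\|\tau\|\le B$ and $\sup_T\|\phi\|_2\le B$.

We say that the posterior *contracts at rate* $\varepsilon_n$ if (4) holds with $\varepsilon=\varepsilon_n$ for all $n\ge C$. By our convention on constants, such a statement is uniform over the truth, the design and the image resolution. Theorem 2 is our main result.

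**Theorem 2** *Suppose Conditions 1–3 hold and $\kappa=\kappa_\rho$. Let*
$$\varepsilon_n=\begin{cases}\varepsilon_n^*,&\text{if }\rho>d/2,\ \text{ or if }\rho<d/2\text{ and }\gamma<1,\\ \varepsilon_n^*\log n,&\text{otherwise.}\end{cases}$$
*With $K=K_n:=\lceil8B\varepsilon_n^{-2r/(r+2)}\rceil$, the posterior contracts at rate $\varepsilon_n$.*

*Moreover, let $\rho>d/2$ and fix $\nu\in(0,1)$. For every $K\ge8B$ with $K^2\le n^{1-\nu}$, the posterior contracts at rate*
$$K^{-1/2}\max\left\{K^{-1/r},\ (K^2/n)^{\rho/(2\rho+d)}\right\}.\tag{5}$$

The bound (5) covers the widths considered by Wu et al. (2025). The optimal width and the kernel depend on $\rho$ and $r$, but a hyperprior removes this dependence. The weights in part (a) below follow an idea of Lember and van der Vaart (2007).

**Theorem 3** *Suppose Conditions 1 and 2 hold. Draw $(K,\rho')$ from a hyperprior, and then use the prior of Condition 3 with kernel $\kappa_{\rho'}$.*

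*(a) Let $\gamma=1$ and fix $d/2<\rho_-<\rho_+$. Let $K$ range over $1\le K\le\sqrt n$, and let $\rho'$ range over the points $\rho_-+i/\log n$, $i=0,1,\dots$, in $[\rho_-,\rho_+]$. Give each pair a probability proportional to $e^{-m(K,\rho')}$, where*
$$m(K,\rho')=K(n/K^2)^{d/(2\rho'+d)}+K\log n .$$
*Then the posterior contracts at rate $\varepsilon_n^*$ for every $\rho\in[\rho_-,\rho_+]$ and every $r$.*

*(b) Let $\gamma<1$ and $R=\infty$. Let $K$ and $\rho'$ be independent, with fixed geometric and exponential laws. Then the posterior contracts at the rate $\varepsilon_n$ of Theorem 2 for every $\rho$, $r$ and $B$.*

The next theorem concerns the original procedure, with no rescaling, conditioning or tempering.

**Theorem 4** *Suppose Condition 1 holds, $\sigma_\zeta$ is fixed, $R=\infty$, $\gamma=1$ and $\rho>d/2$.*

*(a) If Condition 2 holds, $\kappa=\kappa_\rho$ and $8B\le K\le n$, then the posterior contracts at rate*
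$$\max\{K^{-1/2-1/r},\ (K/n)^{1/2-d/(4\rho)}\}.$$

*(b) Let $\kappa$ have a complete eigenbasis with eigenvalues $0<\lambda_l\le Cl^{-1-2\rho/d}$. Let $f^*=\int\mathcal H_\phi\,\tau(d\phi)$ for a fixed finite signed measure $\tau$ with compact support in $L^2(\mathcal B)$. If $K\to\infty$ and $K=o(n)$, then $E_{f^*}\Pi_1\{d_H(f,f^*)>\eta\mid\mathbf D_n\}\to0$ for every $\eta>0$.*

Part (b) applies to the modified squared exponential kernel used by Wu et al. (2025). It needs no smoothness or dimension assumption on the truth and no relation between $p$ and $n$.

### 3.3 Minimax Lower Bound

To show that $\varepsilon_n^*$ cannot be improved, we construct many well-separated networks whose width may be any fixed power of their input dimension. Let $Z_0\sim N(0,1)$ and $Z\sim N(0,I_L)$ be independent. For $U=(e_k,u_k)_{k\le K}$ with $e_k\in\{\pm1\}$ and $u_k\in\{\pm L^{-1/2}\}^L$, put
$$G_U=\sum_{k=1}^Ke_k(Z_0+u_k^\top Z)_+ .$$

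**Lemma 6** *For each $q\ge0$ there is $c_q>0$ with the following property. For large $L$ and $1\le K\le L^q$, there is a family of at least $\frac12e^{KL/400}$ configurations such that $EG_U^4\le72K^2$ for every member and $E(G_U-G_{U'})^2\ge c_qK$ for distinct members.*

**Theorem 5** *Let $h(x)=x_+$, $\sup b''<\infty$ and $\boldsymbol\alpha=0$. Let the voxels be $p\ge n$ congruent dyadic cubes, and let the $X(\mathcal S_j)$ be independent $N(0,p)$ variables. Then Condition 1 holds with $M_1=1$. For every $\rho>0$, every $r\ge0$ and all large $n$,*
$$\inf_{\hat f}\ \sup_{f^*\in\mathcal F(\rho,r)}P_{f^*}\{d_H(\hat f,f^*)\ge c\,\varepsilon_n^*\}\ge\tfrac12,$$
*where the infimum is over all estimators.*

A posterior satisfying (4) yields an estimator with the same rate, namely the centre of a nearly smallest Hellinger ball of posterior mass above one half. Theorems 2 and 5 therefore identify the minimax rate up to constants for $\rho\ne d/2$, and up to a factor $\log n$ for $\rho=d/2$.

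### 3.4 Selection and Screening of Important Regions

For a set of voxels $\mathcal J\subset\{1,\dots,p\}$, define its importance by
$$\Delta_{\mathcal J}(f)=\inf\{d_H(f,g):g\text{ does not depend on }X(\mathcal S_j),\ j\in\mathcal J\}.$$
Let $\mathcal J_0=\{j:\int_{\mathcal S_j}\phi_k=0\text{ for all }k\}$ be the set of voxels discarded by a posterior draw.

**Corollary 6** *In the settings of Theorems 2, 3 and 4(a), let $\varepsilon$ be the stated rate. For large $n$ and all $M\ge1$, the event*
$$\max_{\mathcal J}|\Delta_{\mathcal J}(f)-\Delta_{\mathcal J}(f^*)|\le M\varepsilon\quad\text{and}\quad\Delta_{\mathcal J_0}(f^*)\le M\varepsilon$$
*has expected posterior probability at least $1-C/M$.*

On this event, the rule $\Delta_{\mathcal J}(f)>M\varepsilon$ selects no region of zero importance and every region of importance above $2M\varepsilon$. This holds simultaneously for all $2^p$ regions. The second inequality shows that the discarded voxels are unimportant jointly.

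## 4. Conclusion

We have strengthened posterior consistency for SV-NN priors to contraction at the minimax rate, uniformly in the image resolution. Above smoothness $d/2$, the rate depends on both the smoothness and the dimension of the set of intensities. Below that threshold, a continuum of hidden units is no harder to learn than a single unit.

Some questions remain open. The sharp rate is proved under either the constraint (3) or a fractional likelihood; with neither, we prove only Theorem 4. A logarithmic gap remains at $\rho=d/2$, and for the ordinary posterior also when $\rho<d/2$. Optimality is in the worst case over Conditions 1 and 2, so smooth activations, bounded images or further regularity of $\tau$ may allow faster rates.

## Appendix A. Proofs

Condition 1 gives the following bounds, which we use repeatedly:
$$\|\mathcal H_\phi-\mathcal H_\psi\|_Q\le C|\phi-\psi|_Q\le C\|\phi-\psi\|_2,\qquad \|\mathcal H_\phi\|_Q\le C(1+\|\phi\|_2).\tag{6}$$
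In case (b), the bounds in terms of $\|\cdot\|_2$ also hold pointwise, almost surely. The map $\mathfrak T_\upsilon$ is 1-Lipschitz on $L^2(\mathcal B)$ and fixes zero.

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

It suffices to prove both claims before thresholding. Write $\tilde\phi_k=\sum_l\sqrt{\lambda_l}Z_{kl}\varphi_l$ in the eigenbasis of the kernel, with independent standard normal $Z_{kl}$. Put $x=1/2+1/\omega$. We use $\prod_{l\le L}(L/l)\le e^L$.

(a) Let $\phi=\mathfrak T_\upsilon(g)$ with $\|g\|_{H^\rho}\le B$, and put $z_l=l^x\langle g,\varphi_l\rangle$. Then $\sum_{l\le L}z_l^2\le B^2L$. The event that $|Z_{1l}-z_l|\le(l/L)^x$ for all $l\le L$ has probability at least
$$\prod_{l\le L}c\,(l/L)^xe^{-z_l^2}\ge e^{-CL}.$$
On this event, the first $L$ coordinates of $\tilde\phi_1-g$ have norm at most $L^{-1/\omega}$. The remaining coordinates of $g$ have norm at most $BL^{-1/\omega}$. By Markov's inequality, those of $\tilde\phi_1$ have norm at most $CL^{-1/\omega}$ with probability at least $1/2$, independently of the first $L$. Take $L=\lceil(C/\eta)^\omega\rceil$.

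(b) Let $w_l=\min\{1,(L/l)^{2x}\}$ and $V=\sum_{k,l}w_lZ_{kl}^2$. Then
$$Ee^{V/4}=\prod_l(1-w_l/2)^{-K/2}\le e^{CKL},$$
so $V\le CKL$ with probability at least $1-e^{-KL}$. On this event, the coordinates with $l>L$ have total squared norm at most $CL^{-2x}V\le CKL^{-2/\omega}$.

The other $KL$ coordinates lie in an ellipsoid with semi-axes $\varrho(L/l)^x$, where $\varrho^2=CKL^{-2/\omega}$. This ellipsoid contains the ball of radius $\varrho$. Comparing volumes shows that it has a $\varrho$-net of size at most $3^{KL}\prod_{l\le L}(L/l)^{Kx}\le e^{CKL}$. Its points have squared norm at most $\varrho^2L^{2x}=CKL$. ∎

#### A.1.2 Proof of Lemma 2

If $r>0$, cover $T$ by at most $K/8$ balls of radius $(8B/K)^{1/r}$. If $r=0$, then $T$ is a union of at most $B\le K/8$ sets of diameter zero. Make these sets disjoint, intersect them with a Hahn decomposition of $\tau$, and discard the null sets. This gives at most $K/4$ cells $A_i$, on each of which $\tau$ has one sign.

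Draw $n_i=\lceil K|\tau|(A_i)/(4B)\rceil$ independent points from the normalized restriction of $|\tau|$ to $A_i$, and give each the weight $\tau(A_i)/n_i$. The weighted laws sum to $\tau$, the weights are at most $4B/K$ in absolute value, and $\sum_in_i\le K/4+K/4$. ∎

#### A.1.3 Proof of Lemma 3

Put $\varepsilon=\delta/\sqrt K$, $\Lambda=\log(eK)$, $\eta_j=2^{-j}\delta$ and $\ell_j=\eta_j^{-\omega}$ for $j\ge0$.

*Step 1: an event of high prior probability.* Apply Lemma 1(b) to one unit with $L=\lceil\ell_j\rceil$. This gives sets $\mathcal N_j$ with $\log|\mathcal N_j|\le C\ell_j$ and nearest-point maps $\pi_j$ such that
$$\|\phi_k-\pi_j\phi_k\|_2\le C\eta_j\tag{7}$$
fails with probability at most $e^{-\ell_j}$. Let $j_k$ be the smallest level from which (7) holds at all levels. The $j_k$ are independent and almost surely finite, and $\Pr(j_k=j)\le e^{-\ell_{j-1}}$ for $j\ge1$. With $c=2^{-\omega-1}$,
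$$E\exp(c\ell_{j_k})\le e^{\ell_0}+\sum_{j\ge1}e^{-c\ell_j}\le e^{C\ell_0}.$$
Since $K\ell_0\le t$, we have $\sum_k\ell_{j_k}\le Ct$ with probability at least $1-e^{-t}$. We cover all networks in this event. By (3), we may relabel the units so that $|a_k|\le R/k$.

*Step 2: rounding the output weights.* The norm bound in Lemma 1(b) and (7) give $\|\phi_k\|_2\le C\sqrt t$. Round each $a_k$ toward zero to a multiple of $\varepsilon/(K\sqrt t)$. By (6), this changes $f$ by at most $C\varepsilon$. The number of rounded vectors is at most $(1+2RK\sqrt t/\varepsilon)^K\le e^{Ct}$, because $K\log t\le K\log K+t$ and $\log(1/\delta)\le C\ell_0$. We continue with the rounded network, which equals
$$\sum_ka_k\mathcal H_{\pi_{j_k}\phi_k}+\sum_k\sum_{j>j_k}a_kD_{jk},\qquad D_{jk}=\mathcal H_{\pi_j\phi_k}-\mathcal H_{\pi_{j-1}\phi_k}.\tag{8}$$
Here $\|D_{jk}\|_Q\le C\eta_j$.

*Step 3: sampling the increments.* Define:

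- if $\omega<2$: $J=\infty$, $N_j=K2^{-j(1+\omega/2)}$ and $\Lambda_j=4j$;
- if $\omega\ge2$: $J=\lceil\log_2(\sqrt K\Lambda)\rceil\le C\Lambda$, $N_j=K\Lambda^24^{-j}$ and $\Lambda_j=\Lambda$.

In the second case, delete the increments with $j>J$. Their total norm is at most $CR\Lambda\eta_J\le C\varepsilon$.

Keep each remaining increment independently with probability $q_{jk}=\min(1,N_j/k)$, and divide it by $q_{jk}$ if it is kept. Bounding the harmonic sums gives, for $j\ge1$,
$$\sum_{N_j<k\le K}k^{-1}\le\Lambda_j,\qquad \sum_{k\le K}q_{jk}\le N_j\Lambda_j .$$
The sampling is unbiased, and its mean squared error is at most
$$C\sum_{1\le j\le J}\sum_k(q_{jk}^{-1}-1)a_k^2\eta_j^2\le C\sum_{1\le j\le J}\eta_j^2\Lambda_j/N_j\le C\varepsilon^2 .$$
Indeed, the last sum equals $\varepsilon^2\sum_j4j\,2^{-j(1-\omega/2)}$ in the first case and $\varepsilon^2J/\Lambda$ in the second.

Assign a term of level $j$ the length $\ell_j+\log K$. The expected total length of the kept increments is at most
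$$(\ell_0+\log K)\sum_{1\le j\le J}N_j\Lambda_j2^{j\omega}\le C(\ell_0+\log K)\Gamma'(K)\le Ct .$$
Here the sum equals $K\sum_j4j\,2^{-j(1-\omega/2)}$ in the first case and is at most $K\Lambda^3J2^{J(\omega-2)}$ in the second. By Markov's inequality, some realization has both error at most $C\varepsilon$ and total length at most $Ct$. By Step 1, the $K$ terms in the first sum of (8) also have total length at most $Ct$.

*Step 4: counting.* The resulting function is determined by the rounded weights and a finite set of labels $(j,k,\psi)$ or $(j,k,\psi,\psi')$, with $\psi\in\mathcal N_j$ and $\psi'\in\mathcal N_{j-1}$. There are at most $2Ke^{C\ell_j}$ labels of level $j$. For a large constant $C_1$, the sum of $e^{-C_1\,\mathrm{length}}$ over all labels is therefore at most one. The number of label sets of total length at most $Ct$ is then bounded by
$$e^{C_1Ct}\prod_{\text{labels}}(1+e^{-C_1\,\mathrm{length}})\le e^{C_1Ct+1}.$$
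Let $\mathcal G$ consist of all the functions so described. ∎

#### A.1.4 Proof of Lemma 4

The squared Hellinger distance between the members of (1) with parameters $x$ and $y$ is
$$2-2\exp\left\{b\left(\tfrac{x+y}2\right)-\tfrac{b(x)+b(y)}2\right\}.\tag{9}$$
It increases as $y$ moves away from $x$. By Taylor's theorem, it is therefore equivalent to $\min\{(x-y)^2,1\}$, uniformly for $x$ in a compact set and $y\in\mathbb R$. For the Gaussian family this holds for all $x$. If $b''$ is bounded, (9) is at most $C(x-y)^2$ for all $x$ and $y$.

In case (a), it follows that $d_H(f,g)\le C\|f-g\|_Q$. The Le Cam–Birgé theorem (Ghosal and van der Vaart, 2017, Appendix D) provides a test of $f^*$ against $\{f:d_H(f,g)<D/2\}$ with both errors at most $e^{-cnD^2}$, for a universal $c$. This proves the claim.

In case (b), $\theta^*=\mathbf W^\top\boldsymbol\alpha+f^*(\mathbf X)$ is bounded. Let $u_f$ be $f-f^*$ clipped to $[-1,1]$. By (9), $\|u_g\|_Q\asymp D$. Let $\mu(x)$ be the mean of $\tanh Y$ at parameter $x$. Then $|\mu|\le1$, and $\mu'(x)=\operatorname{Cov}_x(\tanh Y,Y)$ is positive and continuous. Consequently
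$$\mu(\theta^*+f-f^*)-\mu(\theta^*)=w\,u_f\qquad\text{with }0<c_1\le w\le C_1 .$$
This follows from the mean value theorem where $|f-f^*|\le1$, and from monotonicity elsewhere.

The variable $V=u_g(\mathbf X)\{\tanh Y-\mu(\theta^*)\}$ has mean zero under $f^*$. Under every $f$, it satisfies $|V|\le2$ and $E_fV^2\le4\|u_g\|_Q^2$. If $\|f-g\|_Q\le cD$ with $c$ small, then
$$E_fV\ge c_1\|u_g\|_Q^2-C_1\|u_g\|_Q\|f-g\|_Q\ge\tfrac12c_1\|u_g\|_Q^2 .$$
Reject when the sample mean of $V$ exceeds $c_1\|u_g\|_Q^2/4$. Bernstein's inequality bounds both errors by $e^{-cnD^2}$. ∎

#### A.1.5 Proof of Lemma 5

We may assume that $M$ exceeds a large constant. Write $\mathcal U=\mathcal U(A,\varepsilon)$ and $\theta^*=\mathbf W^\top\boldsymbol\alpha+f^*(\mathbf X)$. For $f\in\mathcal U$, the function $b''$ is bounded between the two natural parameters in either case of Condition 1. Hence
$$\log(p_{f^*}/p_f)=\{Y-b'(\theta^*)\}(f^*-f)+O\{(f-f^*)^2\}.$$
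The first term is centred and has variance at most $C\varepsilon^2$.

Let $S$ be the sum of these log ratios over the sample, averaged over $\Pi(\cdot\mid\mathcal U)$. Then $E|S|\le C(\sqrt n\varepsilon+n\varepsilon^2)\le Cn\varepsilon^2$. By the inequalities of Jensen and Markov, with probability at least $1-C/M$,
$$\int\prod_{i\le n}(p_f/p_{f^*})^\gamma\,d\Pi\ge\Pi(\mathcal U)e^{-\gamma S}\ge e^{-2Mn\varepsilon^2}.\tag{10}$$

Let $\mathcal V=\{f:d_H(f,f^*)>M\varepsilon\}$. If $\gamma<1$, the weighted arithmetic–geometric mean inequality gives
$$\int p_f^\gamma p_{f^*}^{1-\gamma}\le1-\min(\gamma,1-\gamma)\,d_H^2(f,f^*).$$
The integral in (10), restricted to $\mathcal V$, thus has mean at most $e^{-cM^2n\varepsilon^2}$. This proves (4).

If $\gamma=1$, apply (S) with $3M$. Consider the balls of radius $A\sqrt{3M}\varepsilon$ around the members of $\mathcal G$. In each ball that meets $\mathcal V$, choose a point $g\in\mathcal V$. For large $M$, the test of Lemma 4 for $g$ covers the whole ball. The maximum $\Psi$ of these tests satisfies
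$$E_{f^*}\Psi\le e^{(3AM-cM^2)n\varepsilon^2},$$
$$E_{f^*}\Big[(1-\Psi)\int_{\mathcal V}\prod_{i\le n}(p_f/p_{f^*})\,d\Pi\Big]\le e^{-3Mn\varepsilon^2}+e^{-cM^2n\varepsilon^2}.$$
Together with (10) and $n\varepsilon^2\ge1$, these bounds give (4). ∎

#### A.1.6 Proof of Lemma 6

Draw $U$ uniformly at random. Call it good if $EG_U^4\le72K^2$ and $|u_k^\top u_{k'}|\le L^{-1/4}$ for all $k\ne k'$. The average of $EG_U^4$ over the signs is at most $3K^2E(Z_0+Z_1)_+^4=18K^2$, so the first requirement fails with probability at most $1/4$. By Hoeffding's inequality, the second fails with probability at most $K^2e^{-\sqrt L/2}$. Thus $U$ is good with probability at least $1/2$ for large $L$.

Let $t=\lceil4q\rceil+1$, $m=2t+2$ and $V_U=\sum_ke_ku_k^{\otimes m}$. For good $U$, Gershgorin's theorem puts the eigenvalues of the Gram matrices of $(u_k^{\otimes t})_k$ and $(u_k^{\otimes m})_k$ in $[1/2,3/2]$. Therefore $\|V_U\|^2\ge K/2$, and for every unit vector $u$,
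$$|\langle V_U,u^{\otimes m}\rangle|\le\max_k(u_k^\top u)^2\sum_k\langle u_k^{\otimes t},u^{\otimes t}\rangle^2\le\tfrac32\max_k(u_k^\top u)^2 .$$

Say that $u$ is close to $U$ if $\max_k|u_k^\top u|>1/4$. Suppose that $U$ and $U'$ are good and that at most $K/12$ directions of $U'$ are close to $U$. Then $|\langle V_U,V_{U'}\rangle|\le\frac32(K/12+K/16)\le K/4$, and so
$$\|V_U-V_{U'}\|^2\ge K/2.\tag{11}$$

A uniform direction is close to a fixed $U$ with probability at most $2Ke^{-L/32}$. For large $L$, a uniform $U'$ therefore has more than $K/12$ such directions with probability at most
$$2^K(2Ke^{-L/32})^{K/12}\le e^{-KL/400}.$$
Take a maximal family of good configurations that satisfy (11) pairwise. Every good configuration has more than $K/12$ directions close to some member, so the family has at least $\frac12e^{KL/400}$ members.

It remains to pass from tensors to functions. We have $E(G_U\mid Z)=\sum_ke_kg(u_k^\top Z)$, where $g(x)=E(Z_0+x)_+$. The function $g''$ is the standard normal density. Let $H_i$ be the orthonormal Hermite polynomials. By Gaussian integration by parts, $\hat g_m=E\{g(Z_1)H_m(Z_1)\}$ equals $(m!)^{-1/2}$ times the $(m-2)$th derivative at zero of the $N(0,2)$ density. This is nonzero because $m$ is even.

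For unit vectors $u$ and $u'$, we have $E\{H_i(u^\top Z)H_{i'}(u'^\top Z)\}=1_{\{i=i'\}}(u^\top u')^i$. Projecting onto degree $m$ gives
$$E(G_U-G_{U'})^2\ge\hat g_m^2\|V_U-V_{U'}\|^2\ge\hat g_m^2K/2 .\qquad∎$$

### A.2 Proof of Theorems and Corollary

#### A.2.1 Proof of Theorem 1

Let $J\ge0$ be the largest integer with $4^J\le K/4$. Put $\eta_j=2^{-j}\delta$, so that $2\varepsilon\le\eta_J\le4\varepsilon$. For $1\le j\le J$, let
$$v_j=\min(j,J+1-j),\qquad N_j=4^{J-j}v_j^2 .$$
Then $\sum_jv_j^{-2}\le4$. Also $N_2\le N_1$ and $N_{j+1}\le\frac9{16}N_j$ for $j\ge2$, whence
$$\sum_{i\ge j}N_i\le4N_j .\tag{12}$$

For $\phi\in\mathcal I_\rho$, a *level-$j$ draw around* $\phi$ is a sample from the STGP conditioned on the $L^2$ ball with centre $\phi$ and radius $\eta_j$. Let $F_j(\phi)\in L^2(Q)$ be the mean of the hidden unit at such a draw. By (6), $\|F_j(\phi)-\mathcal H_\phi\|_Q\le C\eta_j$.

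*Step 1: a random network.* Build $\tilde f=\sum_{k\le K}a_k^0\mathcal H_{\phi_k}$ from three kinds of units.

- *Base units.* Take the weights and random centres of Lemma 2, and make a level-0 draw around each centre.
- *Correction pairs.* For each $1\le j\le J$, sample $N_j$ centres from $|\tau|/\|\tau\|$. Around each centre $\phi$, make a level-$j$ draw with weight $\|\tau\|N_j^{-1}(d\tau/d|\tau|)(\phi)$, and a level-$(j-1)$ draw with the opposite weight.
- *Idle units.* Give every remaining unit weight zero and a level-0 draw around $0$.

The centres are independent, and the draws are independent given the centres. If $\tau=0$, all units are idle. There are at most $K/2$ base units, and by (12) at most $8N_1\le K/2$ correction units, so $K$ units suffice.

*Step 2: its error.* The means telescope:
$$E\tilde f=\int F_0\,d\tau+\sum_{j=1}^J\int(F_j-F_{j-1})\,d\tau=\int F_J\,d\tau .$$
Hence $\|E\tilde f-f^*\|_Q\le C\varepsilon$. Before weighting, each base unit ranges over a subset of $L^2(Q)$ of diameter at most $C\delta$, and the two units of a level-$j$ pair differ by at most $C\eta_j$. The base units and the pairs are mutually independent, so
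$$E\|\tilde f-E\tilde f\|_Q^2\le\frac{C\delta^2}K+C\sum_{j=1}^J\frac{\eta_j^2}{N_j}=C\varepsilon^2+C\eta_J^2\sum_{j=1}^Jv_j^{-2}\le C\varepsilon^2 .$$
Fix centres, and thereby weights, for which the conditional mean of $\|\tilde f-f^*\|_Q^2$ is at most $C\varepsilon^2$.

*Step 3: prior mass of the intensities.* Given these centres, $(\phi_1,\dots,\phi_K)$ follows the prior conditioned on a product of balls. By Markov's inequality, $\|\tilde f-f^*\|_Q\le C\varepsilon$ on a subset $\mathcal E$ that carries at least half the prior mass of this product. Lemma 1(a) gives
$$-\log\Pr(\mathcal E)\le CK\delta^{-\omega}+C\,4^J\delta^{-\omega}\sum_{j=1}^Jv_j^2\,2^{j(\omega-2)}\le C\,\Gamma(K)\delta^{-\omega}.$$
For the last inequality, use $v_j\le j$ if $\omega\le2$ and $v_j\le J+1-j$ if $\omega>2$. In case (b) of Condition 1, grouping the pairs also gives $|\tilde f|\le C+C\sum_j\eta_j\le C$ on $\mathcal E$.

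*Step 4: prior mass of the output weights.* List the pairs from level $J$ down to level 1, followed by the other units. By (12), a unit in a level-$j$ pair has position $k\le8N_j$. Hence $|a_k^0|\le8B/k$ for every $k$.

On the box $\{|a_k-a_k^0|\le\varepsilon/K\text{ for all }k\}$ we have $|a_k|\le9B/k$, so (3) holds. The $N(0,I/K)$ density is at least $e^{-CK}$ on this box, and conditioning on (3) can only increase it there. The box therefore has prior mass at least
$$e^{-CK}(\varepsilon/K)^K\ge\exp\{-CK(\log K+\delta^{-\omega})\}.$$

On $\mathcal E$, every $\|\phi_k\|_2$ is at most $B+1$. For weights in the box, it follows that $\|f-\tilde f\|_Q\le C\varepsilon$, and the same bound holds pointwise in case (b). Thus $f\in\mathcal U(C,\varepsilon)$. The weights and intensities are independent under $\Pi$, so the two probabilities multiply. ∎

#### A.2.2 Proof of Theorem 2

Let $K=K_n$ and $\delta=\varepsilon_n\sqrt K$. Then $K^{-1/r}\le\delta\asymp\varepsilon_n^{2/(r+2)}$. For large $n$, we also have $\delta\le1$ and $\log K\le\delta^{-\omega}$. There are three cases.

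- If $\omega<2$, then $\Gamma(K)\delta^{-\omega}=\Gamma'(K)\delta^{-\omega}\asymp\varepsilon_n^{-2(r+\omega)/(r+2)}=n\varepsilon_n^2$.
- If $\omega>2$ and $\gamma<1$, then $\Gamma(K)\delta^{-\omega}=\varepsilon_n^{-\omega}=n\varepsilon_n^2$.
- Otherwise, $\Gamma(K)\delta^{-\omega}\le\Gamma'(K)\delta^{-\omega}\le C\varepsilon_n^{-\omega}\log^{\omega+2}n=Cn\varepsilon_n^2$.

In each case Theorem 1 gives (P). When $\gamma=1$, Lemma 3 with $t=Mn\varepsilon_n^2$ gives (S) for a large constant $A$. Lemma 5 proves the first claim.

For (5), take $\delta=\max\{K^{-1/r},(K^2/n)^{1/(2+\omega)}\}\le1$ and $\varepsilon=\delta/\sqrt K$. Then
$$n\varepsilon^2\ge K(n/K^2)^{\omega/(2+\omega)}\ge K\max\{\delta^{-\omega},\ n^{\nu\omega/(2+\omega)}\}\ge cK(\delta^{-\omega}+\log K).$$
Theorem 1 and Lemmas 3 and 5 apply as before. ∎

#### A.2.3 Proof of Theorem 3

The proof of Theorem 1 uses the kernel only through Lemma 1(a), at radii $\eta\ge\varepsilon_n\ge1/n$. Let $\rho-1/\log n\le\rho'\le\rho$. Then $\mathcal I_\rho\subset\mathcal I_{\rho'}$, and $\eta^{-d/\rho'}\le C\eta^{-\omega}$ at these radii. So (P) holds at rate $\varepsilon_n$ conditionally on $(K_n,\rho')$, uniformly in such $\rho'$.

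(b) These hyperparameters have probability at least $e^{-CK_n}/(C\log n)\ge e^{-Cn\varepsilon_n^2}$. Hence (P) holds for the mixture, and Lemma 5 applies.

(a) Use the unnormalized weights $e^{-m(K,\rho')}\le1/n$, which give the same posterior. For large $n$ there are at most $n$ pairs, so the total mass is at most one. We have $K_n\asymp n^{r/(2r+2+\omega)}\le\sqrt n$ for large $n$, and the grid contains a point $\rho'$ as above. For this pair,
$$m(K_n,\rho')\le Cn^{(r+\omega)/(2r+2+\omega)}=Cn\varepsilon_n^2 .$$
This proves (P).

For (S), let $t=Mn\varepsilon_n^2$, which exceeds $\log n$ for large $n$. For each pair with $m(K,\rho')\le2t$, put $\delta=(K^2/n)^{\rho'/(2\rho'+d)}\le1$. Then
$$K\delta^{-d/\rho'}=n\delta^2/K=m(K,\rho')-K\log n .$$
So Lemma 3 applies with $2t$ in place of $t$, and its radius is $C\delta/\sqrt K\le C\sqrt M\varepsilon_n$. Let $\mathcal G$ be the union of the resulting sets. Then $\log|\mathcal G|\le Ct$.

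Each of these pairs contributes mass at most $e^{-2t}$ to the uncovered set. Each remaining pair has total weight below $e^{-2t}$. The uncovered mass is therefore at most $ne^{-2t}\le e^{-t}$, and Lemma 5 applies. ∎

#### A.2.4 Proof of Theorem 4

We first verify (S), in both parts, for every $\varepsilon$ with $(K/n)^{1/2-\omega/4}\le\varepsilon\le1$. For $t=Mn\varepsilon^2$ with $M\ge1$, we have
$$t/K\ge n\varepsilon^2/K\ge\varepsilon^{-2\omega/(2-\omega)}\ge\varepsilon^{-\omega}\ge1.\tag{13}$$
Apply Lemma 1(b) with $L=\lceil2t/K\rceil$. Outside an event of probability at most $2e^{-2t}\le e^{-t}$, its conclusion holds and $\sum_k\zeta_k^2\le Ct$. By the Cauchy–Schwarz inequality and (13), replacing each $\phi_k$ by $\psi_k$ changes $f$ by at most
$$CK^{-1}\sqrt t\,\sqrt K\,L^{-1/\omega}\le C(t/K)^{1/2-1/\omega}\le C\varepsilon .$$
Since $\sum_k\|\mathcal H_{\psi_k}\|_Q^2\le Ct$, moving $\zeta$ to a Euclidean net of mesh $K\varepsilon/\sqrt t$ changes $f$ by a further $C\varepsilon$ at most. This net can be chosen with log size at most $K\log\{1+Ct/(K\varepsilon)\}$, which is at most $Ct$ by (13). This proves (S).

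(a) Let $\varepsilon$ be the stated rate. The random network $\sum_ka_k^0\mathcal H_{\phi_k^0}$ of Lemma 2 is unbiased for $f^*$, with mean squared error at most $CK^{-1-2/r}$. Fix a realization with error at most $C\varepsilon$, and pad it to $K$ units with zero weights and zero centres.

If $\|\phi_k-\phi_k^0\|_2\le\varepsilon$ and $|\zeta_k-Ka_k^0|\le\varepsilon$ for all $k$, then $f\in\mathcal U(C,\varepsilon)$. Since $|Ka_k^0|\le4B$, Lemma 1(a) shows that this event has probability at least $\exp(-CK\varepsilon^{-\omega})$. By (13), (P) holds, and Lemma 5 applies.

(b) Let $T$ be the support of $\tau$, and choose $B$ to bound both $\|\tau\|$ and $\sup_T\|\phi\|_2$. Fix $\varepsilon\in(0,1]$. Property (S) holds for large $n$ because $K=o(n)$. The construction of Lemma 2, with the two Hahn sets as its only cells, gives error at most $CK^{-1/2}\le\varepsilon$ for large $n$.

The Gaussian process has full support in $L^2(\mathcal B)$, and $\mathfrak T_\upsilon$ maps this space continuously onto itself. By compactness,
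$$\inf_{\phi\in T\cup\{0\}}\Pr(\|\phi_1-\phi\|_2\le\varepsilon)>0 .$$
The event used in (a) thus has probability at least $e^{-O(K)}\ge e^{-n\varepsilon^2}$ for large $n$. So (P) and (S) eventually hold with $A$ independent of $\varepsilon$. Taking $M=\eta/\varepsilon$ in (4), for $\varepsilon\le\eta$, bounds the limit superior in the claim by $C\varepsilon/\eta$. Let $\varepsilon\to0$. ∎

#### A.2.5 Proof of Theorem 5

For this design, $\langle\phi,\mathbf X\rangle$ is centred normal, and its standard deviation is the $L^2$ norm of the voxelwise average of $\phi$. Thus $|\phi|_Q\le\|\phi\|_2$, and Condition 1 holds.

*Step 1: the hypotheses.* Let $r_0=r$ if $\omega<2$ and $r_0=0$ otherwise. Choose $L\asymp n^{\omega/(2r_0+2+\omega)}$ such that $2L$ is a power of $2^d$. For a small constant $c_0\in(0,1)$, put
$$K=\lfloor L^{r_0/\omega}\rfloor,\qquad\delta=c_0L^{-1/\omega},\qquad\varepsilon=\delta/\sqrt K .$$
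Then $\varepsilon\asymp c_0\varepsilon_n^*$ and $n\varepsilon^2\le Cc_0^2KL$.

Split $\mathcal B$ into $2L$ congruent dyadic cubes indexed by $(l,\pm)$, $l\le L$. Each is a union of voxels, since $2L\le n\le p$ for large $n$. Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,1)^d$. Let $\chi_l^\pm$ be its copy on cube $(l,\pm)$, rescaled in space only. For $u\in\{\pm L^{-1/2}\}^L$, and for $U$ in the family of Lemma 6 with $q=r_0/\omega$, define
$$\phi_u=\delta\sum_{l\le L}\chi_l^{\operatorname{sgn}u_l},\qquad f_U=K^{-1}\sum_{k\le K}e_k\mathcal H_{\phi_{u_k}} .$$

*Step 2: membership in the class.* Differentiation gives $\|\phi_u\|_{H^i}\le C_i\delta L^{i/d}$ for integers $i\ge0$. Hölder's inequality on the Fourier coefficients then gives $\|\phi_u\|_{H^\rho}\le C\delta L^{\rho/d}=Cc_0\le1$. Since $\phi_u\ge0$, we have $\phi_u=\mathfrak T_\upsilon(\upsilon+\phi_u)\in\mathcal I_\rho$.

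The intensities of $f_U$ lie in one ball of radius $\delta$. For $\eta<\delta$, they are covered by $K\le\delta^{-r}\le\eta^{-r}$ balls of radius $\eta$. The mixing measure has total variation at most one. Hence $f_U\in\mathcal F(\rho,r)$.

*Step 3: separation.* By translation invariance, $\langle\chi_l^\pm,\mathbf X\rangle=v(2L)^{-1/2}\xi_l^\pm$ for a common $v$ and independent standard normal $\xi_l^\pm$. The Cauchy–Schwarz inequality gives $\int\chi\le v\le1$. The variables
$$Z_l=(\xi_l^+-\xi_l^-)/\sqrt2,\qquad Z_0=(2L)^{-1/2}\sum_l(\xi_l^++\xi_l^-)$$
are independent standard normal, and $\langle\phi_u,\mathbf X\rangle=(\delta v/2)(Z_0+u^\top Z)$. By homogeneity of the ReLU, $f_U=\delta vG_U/(2K)$. Lemma 6 yields
$$\|f_U-f_{U'}\|_Q^2\ge c\varepsilon^2\quad(U\ne U'),\qquad Ef_U^4\le C\varepsilon^4 .$$
Apply (9) on the set where $|f_U|\le1$ and $|f_{U'}|\le1$. On its complement, $(f_U-f_{U'})^2\le4(f_U^4+f_{U'}^4)$. Therefore, for large $n$,
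$$d_H^2(f_U,f_{U'})\ge c\varepsilon^2-C\varepsilon^4\ge c\varepsilon^2/2 .$$

*Step 4: Fano's inequality.* Because $b''$ is bounded, the Kullback–Leibler divergence of the sample law under $f_U$ from that under $f=0$ is at most $Cn\|f_U\|_Q^2\le Cc_0^2KL$. Every procedure therefore misidentifies some $U$ with probability at least
$$1-\frac{Cc_0^2KL+\log2}{KL/400-\log2}.$$
This is at least $1/2$ for small $c_0$ and large $n$. An estimator within less than half the minimal separation of $f_U$ identifies $U$, which proves the theorem. ∎

#### A.2.6 Proof of Corollary 6

The functional $\Delta_{\mathcal J}$ is the Hellinger distance to a fixed set. Hence $|\Delta_{\mathcal J}(f)-\Delta_{\mathcal J}(f^*)|\le d_H(f,f^*)$ for every $\mathcal J$. A posterior draw does not depend on the voxels in $\mathcal J_0$, so $\Delta_{\mathcal J_0}(f)=0$. Both claims now follow from (4). ∎

## References

K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, London Mathematical Society Lecture Note Series 158, pages 25–32, 1990.

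A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *The Annals of Statistics*, 47(1):39–66, 2019.

B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bulletin of the London Mathematical Society*, 29:452–458, 1997.

B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60:871–896, 1999.

I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. *Journal of Machine Learning Research*, 26(122):1–58, 2025.

S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *The Annals of Statistics*, 28(2):500–531, 2000.

S. Ghosal and A. W. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

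S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Lecture Notes in Computer Science 2179, pages 58–67, 2001.

J. Kang, B. J. Reich, and A.-M. Staicu. Scalar-on-image regression via the soft-thresholded Gaussian process. *Biometrika*, 105(1):165–184, 2018.

J. M. Klusowski and A. R. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828, 2017.

V. Koltchinskii and D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. *The Annals of Statistics*, 33(4):1455–1496, 2005.

I. Kong and Y. Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. *Journal of Machine Learning Research*, 26(94):1–60, 2025.

J. Lember and A. W. van der Vaart. On universal Bayesian adaptation. *Statistics & Decisions*, 25(2):127–152, 2007.

Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85(1):98–109, 1996.

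H. N. Mhaskar. Dimension independent bounds for general shallow networks. *Neural Networks*, 123:142–152, 2020.

R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

H. D. Nguyen, J. Westerhout, and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.

N. G. Polson and V. Ročková. Posterior concentration for sparse deep learning. *Advances in Neural Information Processing Systems*, 31, 2018.

A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *The Annals of Statistics*, 36(3):1435–1463, 2008.

B. Wu, K. Wu, and J. Kang. Bayesian scalar-on-image regression with a spatially varying single-layer neural network prior. *Journal of Machine Learning Research*, 26(116):1–38, 2025.

X. Zhu, Y. Li, S. Ma, and M. Wu. Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651, 2026.
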